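# The R-order of a superlinear analytic iteration in ℝ^d exists for almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor expansions bound the order of an iterative method for systems only from below, and its actual order is usually read from the computational orders COC and ACOC. We determine what these quantities measure. Let Φ be an analytic iteration function in finitely many variables whose derivative vanishes at the solution, and suppose that no iterate of Φ is constant. Let $c_n$ be the lowest degree in the Taylor expansion of the error after $n$ steps. We prove that, from almost every starting point near the solution, the R-order exists as a limit and equals the finite number $\rho=\lim c_n^{1/n}$. The geometric means of COC and ACOC also converge to $\rho$. No nondegeneracy condition is needed. We also give an algebraic condition that is necessary and sufficient for COC and ACOC to converge almost everywhere to the order shown by the error equation. The results apply to a multi-step method with divided differences for analytic systems. Examples show that the main theorem fails in Hilbert space and under finite smoothness.

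AMS Subject Classification: 65H10, 41A25, 32H50, 32U05.

Keywords and phrases: multi-step method, local convergence, R-order, computational order of convergence, superattracting fixed point.

## 1. Introduction

Grau-Sánchez, Noguera and Amat [10], and later Argyros and George [1], studied the method

$$
\begin{aligned}
y_n&=x_n-A_n^{-1}F(x_n),\\
z_n&=y_n-B_n^{-1}F(y_n),\\
x_{n+1}&=z_n-B_n^{-1}F(z_n),
\end{aligned}\tag{1}
$$

for a solution $x^*$ of $F(x)=0$ at which $F'(x^*)$ is invertible. Here $[\cdot,\cdot;F]$ is a divided difference, $A_n=[x_n+F(x_n),x_n-F(x_n);F]$ and $B_n=2[y_n,x_n;F]-A_n$. The analysis in [1] gives a ball of convergence but no order. For the order, [1, Remark 2.2] turns to the computational order of convergence (COC) [18] and its approximate version (ACOC). Up to a shift of the index, these are

$$
\xi_n=\frac{\ln(e_{n+2}/e_{n+1})}{\ln(e_{n+1}/e_n)},\qquad
\xi_n^*=\frac{\ln(s_{n+2}/s_{n+1})}{\ln(s_{n+1}/s_n)},
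$$

where $e_n=\|x_n-x^*\|$ and $s_n=\|x_{n+1}-x_n\|$.

This common practice presupposes that the iterates have an order, that a typical starting point reveals it, and that $\xi_n$ measures it. For systems, none of this follows from the usual analysis. Write the method as $x_{n+1}=\Phi(x_n)$. The usual analysis produces an error equation

$$
\Phi(x^*+h)-x^*=H(h)+O(\|h\|^{p+1}),\tag{2}
$$

where $H\not\equiv0$ is homogeneous of degree $p$. If $H$ vanishes only at $0$, then $e_{n+1}$ is comparable to $e_n^p$ and there is nothing to prove. But $H$ can have other zeros, as it does in the first example of [1]. The errors may approach these zeros infinitely often, and terms of higher degree may take over. Then (2) bounds the errors only from above.

The relations among Q-, R- and computational orders are studied in [3, 9, 11, 15]. The behaviour of typical orbits has been studied in complex dynamics, where $x^*$ is called a superattracting fixed point. Hubbard and Papadopol [12] treat nondegenerate leading forms, and Sibony [17] constructs Green functions for dominant homogeneous maps. The closest result to ours is due to Favre and Jonsson [7]; see also [8]. They consider the attraction rate

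$$
\rho=\lim_{n\to\infty}c_n^{1/n},\qquad c_n=\text{order of vanishing of }\Phi^n-x^*\text{ at }x^*.\tag{3}
$$

For two variables and $\det\Phi'\not\equiv0$, they prove that $\rho$ is a quadratic integer and construct a plurisubharmonic function $w$ with $w\circ\Phi=\rho w$. In that case their results are more precise than ours. Their proof uses the tree structure of a space of valuations, which is special to dimension two. We know of no earlier theorem identifying $\rho$ with the order of typical orbits for general germs in three or more variables.

We prove such a theorem in every finite dimension $d$. Suppose that $\Phi$ is analytic, $\Phi'(x^*)=0$, and no iterate of $\Phi$ is constant. Theorem 2.5 states that, for almost every $x_0$ near $x^*$,

$$
\lim_{n\to\infty}\Big(\ln\frac1{e_n}\Big)^{1/n}
=\lim_{n\to\infty}(\xi_0\cdots\xi_{n-1})^{1/n}
=\lim_{n\to\infty}(\xi^*_0\cdots\xi^*_{n-1})^{1/n}=\rho<\infty.\tag{4}
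$$

The first limit is the R-order. The averaging is necessary, since $\xi_n$ can oscillate on an open set of starting points. Theorem 2.6 states that $\xi_n\to p$ almost everywhere if and only if the $d$-fold composition of $H$ is not identically zero.

The main difficulty is that $c_n$ records which Taylor coefficients of $\Phi^n$ vanish, but not how small the others are. We find an invariant analytic set on which no nonzero function has an algebraic rate of decay above $\rho$. We then modify the map so that it has full rank on this set, and estimate volumes there. Volume estimates and induction over invariant analytic sets are familiar from equidistribution theory [5, 6]. We also use Izumi's theorem [14, 16].

Throughout, $\Phi^n$ and $H^n$ denote iterates and norms are Euclidean. The open and closed balls of $\mathbb C^d$ are $U(x,t)$ and $\bar U(x,t)$. Real-analytic maps are identified with their holomorphic extensions. For standard facts about plurisubharmonic functions and analytic sets we refer to [4, Chapters I and II].

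Section 2 contains the convergence analysis and its application to method (1) and to methods with memory. Section 3 contains the examples.

## 2. Local convergence

We first introduce the parameters used in the analysis. In the proofs we take $x^*=0$. Suppose that

$$
\Phi\text{ is holomorphic near }x^*\in\mathbb C^d,\qquad \Phi(x^*)=x^*,\qquad\Phi'(x^*)=0.\tag{5}
$$

Choose $r\in(0,1)$ so that $\Phi$ is holomorphic near $\bar U(x^*,r)$ and

$$
\|\Phi(x)-x^*\|\le\tfrac14\|x-x^*\|\qquad\text{on }\bar U(x^*,r).\tag{6}
$$

Let $R$ be a Noetherian local ring with maximal ideal $\mathfrak m$. Put $\operatorname{ord}\varphi=\sup\{j:\varphi\in\mathfrak m^j\}$, so that $\operatorname{ord}0=\infty$. The order of a subset of $R$ is the least order of its elements. For a ring endomorphism $\sigma$ with $\sigma\mathfrak m\subset\mathfrak m^2$, define $c_n(R,\sigma)=\operatorname{ord}\sigma^n\mathfrak m$. Then

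$$
\operatorname{ord}\sigma^n\varphi\ge c_n\operatorname{ord}\varphi,\qquad c_{n+m}\ge c_nc_m,\qquad c_n\ge2^n.
$$

By Fekete's lemma,

$$
c(R,\sigma):=\lim_n c_n^{1/n}=\sup_n c_n^{1/n}\in[2,\infty].\tag{7}
$$

We have $c(R,\sigma^m)=c(R,\sigma)^m$. If $I\subset\mathfrak m$ is an ideal with $\sigma I\subset I$, then $c(R/I,\sigma)\ge c(R,\sigma)$.

An *invariant pair* $(V,\Phi)$ consists of a map satisfying (5) at $0$ and an irreducible germ $V$ of an analytic set at $0$, with $\dim V\ge1$ and $\Phi(V)\subset V$. On the local ring $\mathcal O_V$ let $\sigma\varphi=\varphi\circ\Phi$. Define

$$
c(V,\Phi)=c(\mathcal O_V,\sigma),\qquad
\lambda(V,\Phi)=\limsup_{n\to\infty}\Big(-\ln\sup_{V\cap\bar U(0,t)}\|\Phi^n\|\Big)^{1/n},
$$

where $t>0$ is small. The number $\lambda$ does not depend on $t$, because a fixed iterate maps the larger of two small balls into the smaller. The suprema decrease with $n$, so $\lambda(V,\Phi^m)=\lambda(V,\Phi)^m$. If $V'\subset V$ is also invariant, then $\lambda(V,\Phi)\le\lambda(V',\Phi)$. Finally, $c(\mathbb C^d,\Phi)$ is the number $\rho$ in (3).

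Our aim is the inequality $\lambda\le c$. It rests on three lemmas.

**Lemma 2.1.** *Let $R$ and $\sigma$ be as above, with $c=c(R,\sigma)<\infty$. At least one of the following holds.*

(i) *Every nonzero $\psi\in R$ satisfies $\limsup_n(\operatorname{ord}\sigma^n\psi)^{1/n}\le c$.*

(ii) *There are $m\ge1$ and a prime ideal $P\ne0,\mathfrak m$ such that $\sigma^mP\subset P$ and $c(R/P,\sigma^m)\le c^m$.*

*Proof.* *Step 1.* Suppose that $\psi\ne0$ violates (i). Let $I\subset\mathfrak m$ be the invariant ideal generated by $\psi,\sigma\psi,\sigma^2\psi,\dots$. We show that $c(R/I,\sigma)\le c$.

There are $\gamma>c$ and infinitely many $N$ with $\operatorname{ord}\sigma^N\psi\ge\gamma^N$. Since $\sigma$ does not lower orders, $\operatorname{ord}\sigma^nI\ge\gamma^N$ for these $N$ and all $n\ge N$. Fix $\eta>0$ with $c^{1+\eta}<\gamma$.

Fix $m\ge 1$ and a positive integer $\kappa\le c_m(R/I,\sigma)$, so that $\sigma^m\mathfrak m\subset\mathfrak m^\kappa+I$. Applying $\sigma^n$ gives, with $c_n=c_n(R,\sigma)$,

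$$
c_{n+m}\ge\min\{\kappa c_n,\gamma^N\}\qquad(n\ge N).
$$

If $N$ is large and $N\le n\le(1+\eta)N$, then $c_{n+m}\le c^{n+m}<\gamma^N$ by (7). Hence $c_{n+m}\ge\kappa c_n$ in this range. With $j=\lfloor\eta N/m\rfloor$ we obtain

$$
c^{(1+\eta)N}\ge c_{N+jm}\ge\kappa^jc_N.
$$

Taking $N$th roots and letting $N\to\infty$ gives $\kappa\le c^m$. Thus $c(R/I,\sigma)\le c$.

*Step 2.* Consider the nonzero ideals $I\subset\mathfrak m$ for which some $m\ge1$ satisfies $\sigma^mI\subset I$ and $c(R/I,\sigma^m)\le c^m$. By Step 1 there is at least one. Choose a maximal one, and replace $\sigma,c$ by $\sigma^m,c^m$. Put $\bar R=R/I$, so that $c(\bar R,\sigma)=c$. Since $c$ is finite, $I\ne\mathfrak m$. It remains to show that $\bar R$ is a domain. From now on $\mathfrak m$ and $c_n$ refer to $\bar R$.

By Step 1 and maximality, (i) holds in $\bar R$. In particular $\sigma$ is injective on $\bar R$.

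The nilradical $\mathfrak n$ of $\bar R$ is invariant, and $\mathfrak n^b=0$ for some $b$. If $\sigma^m\mathfrak m\subset\mathfrak m^\kappa+\mathfrak n$, then $\sigma^m(\mathfrak m^j)\subset\mathfrak m^{\kappa(j-b)}$ for $j\ge b$. Hence $c_{n+m}\ge\kappa(c_n-b)$ for large $n$, which forces $\kappa\le c^m$. So $c(\bar R/\mathfrak n,\sigma)\le c$, and $\mathfrak n=0$ by maximality.

Let $P_1,\dots,P_l$ be the minimal primes of $\bar R$. The primes $\sigma^{-1}P_i$ have intersection $\ker\sigma=0$. Each $P_j$ therefore contains one of them, and equals it by minimality. Thus $\sigma^{-1}$ permutes the $P_i$, and some power $\tau=\sigma^s$ leaves each of them invariant.

The Artin–Rees lemma for $\bar R\subset\bigoplus_i\bar R/P_i$ gives $b'$ such that $\bigcap_i(\mathfrak m^\kappa+P_i)\subset\mathfrak m^{\kappa-b'}$ for all $\kappa\ge b'$. Consequently

$$
c_n(\bar R,\tau)\ge\min_i c_n(\bar R/P_i,\tau)-b'.
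$$

So $c(\bar R/P_i,\tau)\le c^s$ for some $i$, and $P_i=0$ by maximality. ∎

We say that $\Phi$ has *full rank on $V$* if its restriction to the regular part of $V$ has generic rank $\dim V$. This implies that $\sigma$ is injective on $\mathcal O_V$. The converse is false for analytic maps, which is why we need the next lemma.

**Lemma 2.2.** *Let $(V,\Phi)$ be an invariant pair with $\sigma$ injective on $\mathcal O_V$. There are $m\ge1$ and an invariant pair $(V,\Psi)$ such that $\Psi$ has full rank on $V$ and*

$$
c(V,\Psi)=c(V,\Phi)^m,\qquad\lambda(V,\Psi)=\lambda(V,\Phi)^m.
$$

*Proof.* The generic rank of $\Phi^n|_V$ does not increase with $n$. Choose $m$ so that $\Theta=\Phi^m$ and $\Theta^2$ have the same generic rank $\nu$ on $V$. Put $N=\dim V-\nu$. If $N=0$, take $\Psi=\Theta$.

Otherwise, let $g$ be a tuple of generators of the ideal of $V$. Over the fraction field of $\mathcal O_V$, the Jacobian matrix of $(g,\Theta)$ has a kernel of dimension $N$. Take a basis of the kernel, clear denominators, multiply by a nonzero element of $\mathfrak m$, and extend to $\mathbb C^d$. We obtain holomorphic vector fields $X_1,\dots,X_N$ with

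$$
X_i(0)=0,\qquad g'X_i=0\ \text{ and }\ \Theta'X_i=0\quad\text{on }V.
$$

There is a nonzero $h\in\mathcal O_V$ such that the following hold at every $y\in V$ near $0$ with $h(y)\ne0$:

- $V$ is smooth at $y$;
- $\Theta|_V$ and $\Theta^2|_V$ have rank $\nu$ at $y$;
- the $X_i(y)$ form a basis of $K_y=T_yV\cap\ker\Theta'(y)$.

For small $t\in\mathbb C^N$, let $T(t,\cdot)$ be the time-one flow of $\sum t_iX_i$. It fixes $0$, preserves $V$, and satisfies $\Theta(T(t,y))=\Theta(y)$ for $y\in V$. Since $T(t,0)=0$, we can write $T(t,y)=S(t,y)y$ with a holomorphic matrix $S$ satisfying $\|S-I\|\le\frac12$ for small $(t,y)$.

Fix a sufficiently small ball about $0$. By injectivity, $h\cdot(h\circ\Theta)\ne0$ in $\mathcal O_V$. So we can choose a point $\bar x$, in the irreducible component through $0$ of the part of $V$ in this ball, such that $h(\bar x)\ne0$ and $h(\bar y)\ne0$, where $\bar y=\Theta(\bar x)$. Choose a linear map $L:\mathbb C^d\to\mathbb C^N$ of norm at most one that is injective on $K_{\bar x}$. Define

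$$
\Psi(x)=T\big(L(x-\bar x),\Theta(x)\big)=\tilde S(x)\Theta(x),\qquad \tilde S(x)=S\big(L(x-\bar x),\Theta(x)\big).
$$

Then $(V,\Psi)$ is an invariant pair. For $\zeta\in T_{\bar x}V$,

$$
\Psi'(\bar x)\zeta=\Theta'(\bar x)\zeta+\sum_i(L\zeta)_iX_i(\bar y).
$$

Since $\Theta|_V$ and $\Theta^2|_V$ have equal rank at $\bar x$, the space $\Theta'(\bar x)T_{\bar x}V$ meets $K_{\bar y}$ only in $0$. So $\Psi'(\bar x)\zeta=0$ implies $\zeta\in K_{\bar x}$ and $L\zeta=0$, whence $\zeta=0$. By irreducibility, $\Psi$ has full rank on $V$.

On $V$ we have $\Theta\circ\Psi=\Theta^2$, and by induction $\Theta\circ\Psi^{n-1}=\Theta^n$. Therefore

$$
\Psi^n(x)=\tilde S(\Psi^{n-1}(x))\,\Theta^n(x)\qquad(x\in V\text{ near }0).
$$

The components of $\Psi^n$ and $\Theta^n$ thus generate the same ideal of $\mathcal O_V$, and their norms on $V$ differ by a factor of at most two. This gives both equalities. ∎

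The third lemma uses two published results.

**(I)** (Izumi [14], Rees [16]; see also [13].) Let $V$ be an irreducible germ of a complex analytic set, and let $v$ be a divisorial valuation centred at the maximal ideal of $\mathcal O_V$. Then there is $C$ such that $v(\varphi)\le C\operatorname{ord}\varphi$ for all nonzero $\varphi\in\mathcal O_V$.

**(II)** (See [2, Section 3].) The fibres of a real-analytic map restricted to a compact semianalytic set have a uniformly bounded number of connected components.

**Lemma 2.3.** *Let $(V,\Phi)$ be an invariant pair such that $\Phi$ has full rank on $V$. There are a nonzero $a\in\mathcal O_V$ and a constant $C$ such that*

$$
\lambda(V,\Phi)^j\le1+C\sum_{i=0}^{j-1}\operatorname{ord}\sigma^ia\qquad\text{for every }j\ge1.\tag{8}
$$

*Proof.* Let $k=\dim V$. By local parametrization, after a linear change of coordinates the projection $\pi:V\to\mathbb C^k$ onto the first $k$ coordinates is a finite branched covering near $0$, with $\pi^{-1}(0)=\{0\}$. The ring $\mathcal O_V$ is finite over $\mathcal O_{\mathbb C^k}$. The field norm $\operatorname{Nm}\varphi$ of $\varphi\in\mathcal O_V$ lies in $\mathcal O_{\mathbb C^k}$. Off the branch locus, it is the product of the values of $\varphi$ on a fibre of $\pi$.

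The valuation $\operatorname{ord}$ of $\mathcal O_{\mathbb C^k}$ has finitely many extensions $v_i$ to the fraction field of $\mathcal O_V$. They are divisorial and centred at $\mathfrak m$. Moreover $\operatorname{ord}\operatorname{Nm}\varphi=\sum n_iv_i(\varphi)$, where the $n_i$ are the local degrees. By (I),

$$
\operatorname{ord}\operatorname{Nm}\varphi\le C\operatorname{ord}\varphi,\tag{9}
$$

with $C$ depending only on $V$ and $\pi$.

For $i>k$ let $g_i(x_1,\dots,x_k,x_i)$ be the minimal polynomial of the coordinate $x_i$ over $\mathcal O_{\mathbb C^k}$. Put

$$
\Delta=\prod_{i>k}\frac{\partial g_i}{\partial x_i},\qquad
J=\det\frac{\partial(\Phi_1,\dots,\Phi_k,g_{k+1},\dots,g_d)}{\partial(x_1,\dots,x_d)}.
$$

We have $\Delta\ne0$ in $\mathcal O_V$. Where $\Delta$ does not vanish, $\pi$ is a local chart of $V$, and the Jacobian of $\pi\circ\Phi|_V$ in this chart is $J/\Delta$. Full rank gives $J\ne0$ and $\sigma\Delta\ne0$ in $\mathcal O_V$. Set $a=x_1J$. Then $a\ne0$, $a(0)=0$, and $|a|\le|J/\Delta|$ near $0$.

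Let $\mu$ be the measure on $V$ that is Lebesgue measure in these charts and gives no mass to $\{\Delta=0\}$. Outside the null set $\{\Delta\cdot\sigma\Delta\cdot J=0\}$, the map $\Phi|_V$ is locally biholomorphic. By (II) it is at most $K$-to-one there, for some $K$, within a small closed ball. Changing variables, we get

$$
\int_E(f\circ\Phi)|a|^2\,d\mu\le K\int_{\Phi(E)}f\,d\mu
$$

for compact $E\subset V$ in this ball and Borel $f\ge0$. Put $a_j=\prod_{i<j}\sigma^ia$. Applying the last inequality $j$ times gives

$$
\int_E|a_j|^2\,d\mu\le K^j\mu(\Phi^j(E)).\tag{10}
$$

Fix $j$ and let $s=\operatorname{ord}\operatorname{Nm}a_j$. By (9) and the multiplicativity of the norm,

$$
1\le s\le C\sum_{i<j}\operatorname{ord}\sigma^ia<\infty.
$$

In suitable linear coordinates on $\mathbb C^k$, $\operatorname{Nm}a_j$ is a unit times a Weierstrass polynomial of degree $s$. A monic polynomial of degree $s$ in one variable has modulus less than $\varepsilon$ only inside $s$ discs of radius $\varepsilon^{1/s}$. Also $|\operatorname{Nm}a_j(\pi x)|\le|a_j(x)|$ near $0$, since the other factors have modulus at most one. Hence there are $t_j>0$ and $C_j$ such that

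$$
\mu\{x\in V\cap\bar U(0,t_j):|a_j(x)|<\varepsilon\}\le C_j\varepsilon^{2/s}\qquad(\varepsilon>0).
$$

Let $E\subset V\cap\bar U(0,t_j)$ be compact and of positive measure. Choose $\varepsilon$ so that $C_j\varepsilon^{2/s}=\mu(E)/2$. Then (10) gives

$$
\mu(\Phi^j(E))\ge K^{-j}\varepsilon^2\mu(E)/2=\delta_j\,\mu(E)^{s+1},
$$

with $\delta_j>0$ independent of $E$.

Apply this successively to $E_n=\Phi^{jn}(V\cap\bar U(0,t_j))$. These compact sets stay in $V\cap\bar U(0,t_j)$, and $\mu(E_0)>0$. We obtain $-\ln\mu(E_n)\le C_j'(s+1)^n$. On the other hand, $\pi$ has a bounded number of sheets, so $\mu(E_n)\le C'\sup_{E_0}\|\Phi^{jn}\|^{2k}$. Therefore $\lambda(V,\Phi^j)\le s+1$, which proves (8). ∎

**Proposition 2.4.** *Every invariant pair satisfies $\lambda(V,\Phi)\le c(V,\Phi)$.*

*Proof.* We use induction on $\dim V$, and may assume that $c=c(V,\Phi)$ is finite.

Suppose first that alternative (ii) of Lemma 2.1 holds in $\mathcal O_V$. This is impossible if $\dim V=1$. The prime $P$ defines an invariant pair $(V',\Phi^m)$ with $1\le\dim V'<\dim V$. By induction,

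$$
\lambda(V,\Phi)^m\le\lambda(V',\Phi^m)\le c(V',\Phi^m)\le c^m.
$$

Otherwise (i) holds, so $\sigma$ is injective. By Lemma 2.2 it suffices to prove the inequality for the pair $(V,\Psi)$, which has full rank. Apply Lemma 2.1 to this pair. If (ii) holds, the preceding argument applies. If (i) holds, then for every $\gamma>c(V,\Psi)$ the right-hand side of (8), written for $\Psi$, is $O(\gamma^j)$. Taking $j$th roots gives $\lambda(V,\Psi)\le\gamma$. ∎

A subset of a ball is *pluripolar* if it lies in $\{w=-\infty\}$ for some plurisubharmonic $w\not\equiv-\infty$. Such a set meets $\mathbb R^d$ in a set of $d$-dimensional Lebesgue measure zero. This follows, by Fubini's theorem and induction on $d$ in polydiscs, from the fact that polar subsets of $\mathbb R$ have zero length. The next two theorems therefore apply to almost every real starting point.

**Theorem 2.5.** *Suppose that (5) and (6) hold and that no iterate of $\Phi$ is constant. Then the number $\rho$ in (3) is finite. For every $x_0\in U(x^*,r)$ the sequence $x_{n+1}=\Phi(x_n)$ stays in $U(x^*,r)$, converges to $x^*$, and satisfies*

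$$
\|x_n-x^*\|\le r\big(\|x_0-x^*\|/r\big)^{c_n}.\tag{11}
$$

*For all $x_0\in U(x^*,r)$ outside a pluripolar set, no $x_n$ equals $x^*$ and the equalities (4) hold. For every $x_0\in U(x^*,r)$ whose orbit does not reach $x^*$, the lower limits of the three sequences in (4) are at least $\rho$.*

*Proof.* By (6), $\Phi^n$ maps $U(0,r)$ into itself. The Schwarz lemma on complex lines through $0$ gives (11). Put

$$
w_n=\ln\|\Phi^n\|,\qquad M_n=-\max_{\bar U(0,r/4)}w_n.
$$

By (11), $M_n\ge c_n\ln4$. Together with Proposition 2.4 for $V=\mathbb C^d$, this gives

$$
\lim_{n\to\infty}M_n^{1/n}=\rho.\tag{12}
$$

To see that $\rho$ is finite, consider the prime ideal $P=\bigcup_n\ker\sigma^n$ of $\mathcal O_{\mathbb C^d}$. It is not the maximal ideal, because no iterate is constant. It defines an invariant pair $(V,\Phi)$ with $\sigma$ injective on $\mathcal O_V$. Lemma 2.2, followed by Lemma 2.3 with $j=1$, shows that $\lambda(V,\Phi)<\infty$. Hence $\rho=\lambda(\mathbb C^d,\Phi)\le\lambda(V,\Phi)<\infty$.

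The function $w_n$ is negative and plurisubharmonic on $U(0,r)$. It takes the value $-M_n$ at some point of $\bar U(0,r/4)$. The ball of radius $3r/4$ about that point contains $U(0,r/2)$ and lies in $U(0,r)$. By the sub-mean value inequality,

$$
\int_{U(0,r/2)}|w_n|\le CM_n.\tag{13}
$$

Thus $w=\sum_{n\ge1}w_n/(n^2M_n)$ is plurisubharmonic on $U(0,r)$ and is not identically $-\infty$. If $w(x_0)>-\infty$, then

$$
\ln(1/e_n)\le|w(x_0)|\,n^2M_n\qquad(n\ge1).
$$

By (12), $\limsup(\ln(1/e_n))^{1/n}\le\rho$ for these $x_0$. By (11), $\liminf(\ln(1/e_n))^{1/n}\ge\rho$ for every $x_0$.

It remains to treat the computational orders. Suppose that the orbit does not reach $0$, and put $\ell_n=\ln(r/e_n)$. Estimate (11) for one step gives $\ell_{n+1}\ge2\ell_n$. Hence

$$
\xi_0\cdots\xi_{n-1}=\frac{\ell_{n+1}-\ell_n}{\ell_1-\ell_0},\qquad
\tfrac12\ell_{n+1}\le\ell_{n+1}-\ell_n\le\ell_{n+1}.
$$

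So the geometric means of the $\xi_n$ have the same lower and upper limits as $\ell_n^{1/n}$. By (6), $\frac34e_n\le s_n\le\frac54e_n$ and $s_{n+1}<s_n$. Thus $\xi_n^*$ is defined and positive, and $\ln(r/s_n)=\ell_n+O(1)$. The same telescoping applies to $\xi_n^*$. ∎

We next decide when COC and ACOC confirm the order shown by the error equation.

**Theorem 2.6.** *Under the hypotheses of Theorem 2.5, let $p=c_1$ and let $H$ be the form in (2). The following are equivalent.*

(a) *$H^d\not\equiv0$.*

(b) *$\xi_n\to p$ and $\xi_n^*\to p$ for all $x_0\in U(x^*,r)$ outside a pluripolar set.*

(c) *$\xi_n\to p$ or $\xi_n^*\to p$ for at least one $x_0\in U(x^*,r)$ whose orbit does not reach $x^*$.*

(d) *$\rho=p$.*

*When these hold, $p^{-n}\ln(1/e_n)$ has a finite positive limit for all $x_0\in U(x^*,r)$ outside a pluripolar set.*

*Proof.* Clearly (b) implies (c). Since $\rho\ge p$, the last assertion of Theorem 2.5 shows that (c) implies (d). We have

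$$
\Phi^n(x)=H^n(x)+O(\|x\|^{p^n+1}).\tag{14}
$$

If $H^d\equiv0$, then $c_d>p^d$, so $\rho>p$ by (7). Thus (d) implies (a).

Assume (a). Let $Y_n$ be the Zariski closure of $H^n(\mathbb C^d)$. These are decreasing irreducible cones, and $Y_{n+1}$ is the closure of $H(Y_n)$. The dimensions of $Y_0,\dots,Y_d$ lie in $\{1,\dots,d\}$. Two consecutive cones therefore coincide, and $Y_n=Y_d\ne\{0\}$ for all $n\ge d$.

By Chevalley's theorem, $H^{d+1}(\mathbb C^d)$ contains a nonempty Zariski open subset of $Y_d$. Hence the closed sets

$$
\{x:H^d(x)\in H^{d+1}(\bar U(0,t))\},\qquad t=1,2,\dots,
$$

cover a nonempty open subset of $\mathbb C^d$. By Baire's theorem one of them contains a ball $U'$.

Let $h_n$ be the maximum of $\|H^n\|$ on the closed unit ball. For $n\ge d$, composing with $H^{n-d}$ gives

$$
\sup_{U'}\|H^n\|\le t^{p^{n+1}}h_{n+1}.
$$

Dilating a complex ball about its centre by a factor $\kappa\ge1$ multiplies the supremum of a polynomial of degree $D$ by at most $\kappa^D$. Therefore $h_n\le C^{p^n}h_{n+1}$ for $n\ge d$. Since $h_d>0$, it follows that $h_n\ge\exp(-C'p^n)$.

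By (14) and Cauchy's inequality, $\exp(-M_n)\ge(r/4)^{p^n}h_n$. So $M_n=O(p^n)$.

The plurisubharmonic functions $p^{-n}\ln(\|\Phi^n\|/r)$ decrease with $n$, by (11) for one step. By (13) they are bounded in $L^1(U(0,r/2))$. Their limit $G$ is therefore plurisubharmonic and not identically $-\infty$, and $G(x)\le\ln(\|x\|/r)<0$. Where $G(x_0)>-\infty$, both $p^{-n}\ln e_n$ and $p^{-n}\ln s_n$ tend to $G(x_0)$. This proves (b) and the last assertion. ∎

We now return to method (1). Let $F$ be a real-analytic map from a neighbourhood of $x^*\in\mathbb R^d$ to $\mathbb R^d$, with $F(x^*)=0$ and $Q=F'(x^*)$ invertible. Write

$$
Q^{-1}F(x^*+h)=h+C_2(h,h)+C_3(h,h,h)+O(\|h\|^4)
$$

with symmetric multilinear maps $C_2,C_3$. Define

$$
q=C_2(h,h),\qquad D=2C_2(q,\cdot)-C_3(h,h,\cdot)-C_3(Qh,Qh,\cdot),
$$

$$
H_6(h)=D\big(Dq-C_2(q,q)\big).
$$

**Corollary 2.7.** *Let $F$ be as above, and let $[x,y;F]$ be analytic near $(x^*,x^*)$. Then either method (1) reaches $x^*$ in a fixed number of steps from all nearby points, or Theorems 2.5 and 2.6 apply to it. For the divided difference*

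$$
[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta,\tag{15}
$$

*COC and ACOC tend to six from almost every point near $x^*$ if and only if $H_6^d\not\equiv0$.*

The usual componentwise divided difference and its symmetrization are also analytic, since their entries are averages of partial derivatives of $F$ over segments.

*Proof.* Write $h=x_n$. The identity $[x,y;F](x-y)=F(x)-F(y)$ gives $[0,0;F]=Q$. So $A_n$ and $B_n$ are analytic in $h$ and equal $Q$ at $h=0$. It follows that $\Phi$ is analytic and that $y_n$, $z_n$ and $x_{n+1}$ are $O(\|h\|^2)$. Thus (5) holds.

For (15), expansion gives $y_n=q+O(\|h\|^3)$ and

$$
\begin{aligned}
Q^{-1}A_n&=I+2C_2(h,\cdot)+3C_3(h,h,\cdot)+C_3(Qh,Qh,\cdot)+O(\|h\|^3),\\
Q^{-1}[y_n,x_n;F]&=I+C_2(h+q,\cdot)+C_3(h,h,\cdot)+O(\|h\|^3).
\end{aligned}
$$

Hence $Q^{-1}B_n=I+D+O(\|h\|^3)$. Therefore $z_n=Dq-C_2(q,q)+O(\|h\|^5)$ and $x_{n+1}=H_6(h)+O(\|h\|^7)$.

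If $H_6^d\not\equiv0$, then no iterate of $H_6$ vanishes identically, by the argument with the cones $Y_n$. So no iterate of $\Phi$ is constant, and Theorem 2.6 applies with $p=6$. If $H_6^d\equiv0$, then $c_d>6^d$. In that case either the method terminates or $\rho>6$, and Theorem 2.5 excludes the limit six. ∎

The existence of the R-order extends to methods with memory, such as the secant method with an analytic divided difference.

**Corollary 2.8.** *Let $x_{n+1}=\Gamma(x_{n-l},\dots,x_n)$, where $\Gamma$ is real-analytic near $X^*=(x^*,\dots,x^*)\in\mathbb R^{d(l+1)}$, $\Gamma(X^*)=x^*$ and $\Gamma'(X^*)=0$. Regard $x_n-x^*$ as a function $f_n$ of $X=(x_0,\dots,x_l)$. Suppose that no $f_n$ vanishes identically, and let $b_n$ be its order at $X^*$. Then $\lim b_n^{1/n}$ exists and is finite. It equals $\lim(\ln(1/e_n))^{1/n}$ for almost every $X$ near $X^*$.*

*Proof.* Let $S(X)=(x_1,\dots,x_l,\Gamma(X))$. Then $\Phi=S^{l+1}$ satisfies (5), and $\Phi^j=(f_{j(l+1)},\dots,f_{j(l+1)+l})$.

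The map $S$ sends a small product $W$ of equal complex balls into itself, and $f_{n+1}=f_n\circ S$. So $b_n$ and $-\ln\sup_W\|f_n\|$ are nondecreasing. At $n=j(l+1)$ they equal $c_j$ and $-\ln\sup_W\|\Phi^j\|+O(1)$, respectively. By (12), which does not depend on the small neighbourhood used, the $n$th roots of both sequences tend to $\rho^{1/(l+1)}$, where $\rho$ is the rate of $\Phi$. The Schwarz lemma and the argument following (13) now apply with $f_n$ in place of $\Phi^n$. ∎

**Remark 2.9.** The R-order of an iterative process in the sense of Ortega and Rheinboldt [15, Chapter 9] is the worst order among its sequences converging to $x^*$. Under the hypotheses of Theorem 2.5, this order equals $\rho$. It is thus determined by the formal Taylor series of $\Phi$, and it is attained from almost every nearby starting point. Exceptional starting points can only be faster.

## 3. Examples

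All values in this section are derived exactly. The first example is the finite-dimensional test problem of [1].

**Example 3.1.** Apply method (1), with the divided difference (15), to

$$
F(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big),\qquad x^*=0.
$$

Here $Q=I$ and

$$
H_6(x,y,z)=\Big(-\frac{x^6}{144},\ \frac{(e-1)^5}{16}y^6,\ 0\Big).
$$

This form vanishes on the $z$-axis, but $H_6^3\not\equiv0$. So COC and ACOC tend to six almost everywhere near $0$. By Theorem 2.5, no orbit converging to $0$ gives a smaller limit. The value $4.9984$ reported in [1, Example 3.1] is therefore not a limiting value.

The next example shows that the geometric means in (4) cannot be replaced by $\xi_n$.

**Example 3.2.** Newton's method for $F(x,y)=(x-y^2,\ y-x^3)$ has the iteration function

$$
\Phi(x,y)=-\frac{(y^2+4x^3y,\ \ 2x^3+3x^2y^2)}{1-6x^2y}.
$$

At $x^*=0$ we have $H=(-y^2,0)$, so $H^2\equiv0$. The leading form of $\Phi^2$ is $(-4x^6,2y^6)$. Hence $c_{2n}=6^n$ and $\rho=\sqrt6$.

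Put $\alpha=-\ln|x|$ and $\beta=-\ln|y|$. If $\beta$ is large and $1\le\alpha/\beta\le3/2$, two steps act as

$$
(\alpha,\beta)\mapsto(2\beta,3\alpha)+O(1)\mapsto(6\alpha,6\beta)+O(1).
$$

Each double step changes $\alpha/\beta$ by $O(1/\beta)$, and $\beta$ grows geometrically. So the even iterates stay in this region if initially $1.1<\alpha/\beta<1.4$ and $\beta$ is large. On this open set of starting points,

$$
\xi_{2n}\to4,\qquad\xi_{2n+1}\to\tfrac32.
$$

The geometric mean of these limits is $\sqrt6$.

The exceptional set in Theorem 2.5 can be large in the sense of category.

**Example 3.3.** On $\mathbb R^2$ let $\Phi(x,y)=x\cdot(x^2-y^2,\ 2xy)$, for which $\rho=3$. If $x_0$ has polar angle $\theta$, then

$$
e_{n+1}=e_n^3\,|\cos(2^n\theta)|.
$$

The angles with $|\cos(2^n\theta)|<\exp(-n^n)$ for infinitely many $n$ form a dense $G_\delta$ set. Only countably many of them give a terminating orbit. So $\limsup(\ln(1/e_n))^{1/n}=\infty$ on a residual set of non-terminating starting points near $0$.

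The last example shows that Theorem 2.5 does not extend to the Banach space setting of [1], or to finite smoothness.

**Example 3.4.** On $\ell^2$ define $\Phi(x)_j=\exp(-j^j)\,x_{j+1}^2$ for $j\ge1$. This is a continuous quadratic map. Each $\Phi^n$ is nonzero and homogeneous of degree $2^n$, so (3) gives $\rho=2$. However,

$$
\|\Phi^n(x)\|\le\exp(-n^n)\|x\|^{2^n},
$$

so every orbit in the unit ball has infinite R-order.

Now fix an integer $k\ge1$. Near $0\in\mathbb R$ let

$$
\Phi(x)=|x|^{\,k+2+\sin\ln\ln\ln(1/|x|)},\qquad\Phi(0)=0.
$$

This function is $C^k$ and $\Phi'(0)=0$. The numbers $t_n=\ln\ln(1/e_n)$ satisfy

$$
t_{n+1}-t_n=\ln(k+2+\sin\ln t_n).
$$

Suppose that $t_n/n\to L$, where necessarily $L>0$. Averaging the increments over $[n,(1+\delta)n]$ and then letting $\delta\to0$ gives $\ln(k+2+\sin\ln(Ln))\to L$, which is impossible. So the first limit in (4) exists for no small $x_0\ne0$. We leave open whether the almost-everywhere assertion of Theorem 2.5 holds for $C^\infty$ iteration functions with finite $\rho$.

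## References

[1] Argyros, I.K., and S. George. "Local convergence of a multi-step high order method with divided differences under hypotheses on the first derivative." *Ann. Univ. Paedagog. Crac. Stud. Math.* 16 (2017): 41–50.

[2] Bierstone, E., and P.D. Milman. "Semianalytic and subanalytic sets." *Publ. Math. IHÉS* 67 (1988): 5–42.

[3] Cătinaş, E. "A survey on the high convergence orders and computational convergence orders of sequences." *Appl. Math. Comput.* 343 (2019): 1–20.

[4] Demailly, J.-P. *Complex analytic and differential geometry.* Grenoble: Institut Fourier, 2012.

[5] Dinh, T.-C., and N. Sibony. "Equidistribution towards the Green current for holomorphic maps." *Ann. Sci. Éc. Norm. Supér.* 41 (2008): 307–336.

[6] Favre, C., and M. Jonsson. "Brolin's theorem for curves in two complex dimensions." *Ann. Inst. Fourier* 53 (2003): 1461–1501.

[7] Favre, C., and M. Jonsson. "Eigenvaluations." *Ann. Sci. Éc. Norm. Supér.* 40 (2007): 309–349.

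[8] Gignac, W., and M. Ruggiero. "Growth of attraction rates for iterates of a superattracting germ in dimension two." *Indiana Univ. Math. J.* 63 (2014): 1195–1234.

[9] Grau-Sánchez, M., À. Grau, and J.L. Díaz-Barrero. "On computational order of convergence of some multi-precision solvers of nonlinear systems of equations." arXiv:1106.0994 (2011).

[10] Grau-Sánchez, M., M. Noguera, and S. Amat. "On the approximation of derivatives using divided difference operators preserving the local convergence order of iterative methods." *J. Comput. Appl. Math.* 237 (2013): 363–372.

[11] Grau-Sánchez, M., M. Noguera, À. Grau, and J.R. Herrero. "A study on new computational local orders of convergence." arXiv:1202.4236 (2012).

[12] Hubbard, J.H., and P. Papadopol. "Superattractive fixed points in $\mathbb C^n$." *Indiana Univ. Math. J.* 43 (1994): 321–365.

[13] Hübl, R., and I. Swanson. "Discrete valuations centered on local domains." *J. Pure Appl. Algebra* 161 (2001): 145–166.

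[14] Izumi, S. "A measure of integrity for local analytic algebras." *Publ. Res. Inst. Math. Sci.* 21 (1985): 719–735.

[15] Ortega, J.M., and W.C. Rheinboldt. *Iterative solution of nonlinear equations in several variables.* New York: Academic Press, 1970.

[16] Rees, D. "Izumi's theorem." In *Commutative algebra (Berkeley, 1987)*, 407–416. New York: Springer, 1989.

[17] Sibony, N. "Dynamique des applications rationnelles de $\mathbb P^k$." *Panor. Synthèses* 8 (1999): 97–185.

[18] Weerakoon, S., and T.G.I. Fernando. "A variant of Newton's method with accelerated third-order convergence." *Appl. Math. Lett.* 13, no. 8 (2000): 87–93.
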